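# Over-Parameterisation by the Input Dimension Is Necessary and Sufficient for Continuous Learning of Feedforward Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a feedforward network with $d$ inputs and $p$ weights fits a training set exactly. How many weights must be trained in order to find a fit? This work answers the question for training algorithms that depend continuously on the data and must succeed on every such training set. For ReLU networks of bounded depth with polynomially bounded weights, the answer is $dp$ up to logarithmic factors, however many samples there are. The lower bound holds for every trained model and every continuous algorithm. The upper bound is attained by gradient descent on a specially constructed model, without a guarantee of efficiency. It rests on a new compression theorem: the convex hull of any $n$ points of $[-1,1]^m$ can be encoded continuously, to constant accuracy in the maximum norm, by $O(\log m\,\log n\,(\log\log n)^2)$ real numbers.

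**Index Terms:** Multilayer perceptrons (MLPs), exact learning, over-parameterisation, Borsuk–Ulam theorem, nonlinear widths.

## 1 Introduction

Theories of MLP training usually tie the size of the network to the number $T$ of samples. Shen [1] assumes that the network can fit the samples exactly, studies the rank of its Jacobian, and proposes as a design principle at least one weight per label. Benign loss surfaces have been established for networks with a layer of about $T$ units [2, 3]. Interpolation, and in some regimes convergence from a random start, are known with a number of weights nearly linear in $T$ [4, 5].

These requirements grow with $T$ even if all labels come from a small *teacher* network. Experiments suggest that the trained *student* should be larger than the teacher, but only moderately so [6, 7]. This work determines the necessary ratio for a broad class of algorithms. Finitely many steps of backpropagation (BP) on a smooth model produce weights that are continuous in the data. We keep only this property and allow any student.

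Continuity is a classical source of lower bounds [8]. A linear model that interpolates at any $2k$ points of $\mathbb R^d$ needs $(d+1)k$ features, by a theorem of Boltjanskiĭ, Ryškov and Šaškin (see [9, Theorem 2.8]). That result concerns arbitrary labels. For labels from a given class, Chornomaz, Moran and Waknine [10] use the Borsuk–Ulam theorem to bound the dimension of convex reformulations in terms of the VC dimension. For MLPs of bounded depth, the VC dimension is about $p$. We obtain a further factor $d$.

The main contribution is the matching upper bound. Linear models cannot supply it, since even one ReLU unit can require exponentially many features [11]. Maurey's sampling method [12] compresses mixtures of functions well, but discontinuously. Cohen, DeVore, Petrova and Wojtaszczyk [13] turn covering bounds into continuous encoders in Hilbert spaces. Here the sample locations vary, so the maximum norm is needed instead.

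The product of two logarithms in our compression theorem also appears in the Figiel–Lindenstrauss–Milman inequality [14] and in its recent topological version [15]. The latter limits the size of Borsuk–Ulam obstructions. Our theorem constructs an encoder, and its proof uses neither inequality.

## 2 Continuous learning with MLPs

We write $C$ for absolute constants and $|\cdot|$ for the Euclidean norm. Logarithms are natural, and $\mathcal X=[-1,1]^d$.

**Assumption 1.** The teachers $\mathcal F=\{f_w:\mathcal X\to\mathbb R\}$ are indexed by $w\in[-B,B]^p$, where $B\ge2$. For some $\Lambda\ge2$,
$$|f_w(x)|\le\Lambda,\qquad |f_w(x)-f_{w'}(x')|\le\Lambda\big(\|w-w'\|_\infty+\|x-x'\|_\infty\big).$$

Consider an MLP with widths $n_0=d,n_1,\dots,n_L=1$ and a linear output unit. Counting biases, it has $p=\sum_l(n_{l-1}+1)n_l$ weights. If its activation $\sigma$ is 1-Lipschitz and $|\sigma(0)|\le1$, induction over the layers gives Assumption 1 with $\Lambda=(2pB)^L$.

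A training set $S=(x_i,y_i)_{i=1}^T$ is *realisable* if $y_i=f_w(x_i)$ for some $w$ and all $i$. This is the exact learning assumption of [1].

**Definition 1 (Continuous learning).** A *student with $N$ weights* is a continuous map $F:\mathbb R^N\times\mathcal X\to\mathbb R$. A *continuous algorithm* consists of a continuous map $\mathcal A:(\mathcal X\times\mathbb R)^T\to\mathbb R^N$ for each $T$. Let $N^*(\mathcal F,\varepsilon)$ be the least $N$ for which some student and some continuous algorithm satisfy
$$\max_i|F(\mathcal A(S),x_i)-y_i|\le\varepsilon$$
on every realisable $S$, of every size.

On smooth models with the squared loss, a fixed number of steps of BP, ADAM or damped Gauss–Newton is a continuous algorithm, once the initialisation and the mini-batch schedule are fixed. Without continuity, $N=p$ would trivially suffice.

**Theorem 1 (The price of continuity).** *Let $\mathcal F$ consist of the ReLU MLPs with widths $n_0,\dots,n_{L-1}\ge12$ and $n_L=1$, where $L\ge2$ and $B\ge p^3$. For $0<\varepsilon<1$, put $\lambda=L\log(pB)+\log(1/\varepsilon)$. Then*
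$$\frac{dp}{216\,L}\ \le\ N^*(\mathcal F,\varepsilon)\ \le\ C\,dp\,\lambda^2\log^2(p\lambda).$$

The two inequalities follow from Propositions 1 and 4 below.

## 3 Topological analysis of MLP training

A continuous algorithm with few weights must return the same model on two training sets that disagree about many labels. The task is to make both sets realisable. We use pairs of inputs $(c_j,u_j)$ and $(c_j,-u_j)$ with opposite labels, where $u_j$ is an arbitrary unit vector. The teacher needs one direction $v$, shared by all pairs, and one bit $\operatorname{sign}(v^\top u_j)$ per pair. The student must spend of order $d$ weights per pair.

**Proposition 1.** *Let $\mathcal F$ be as in Theorem 1. For every student with $N$ weights and every continuous algorithm, there is a realisable training set, with at most $p$ samples and labels $\pm1$, on which a fraction at least*
$$\frac12-\frac{108\,LN}{dp}$$
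*of the samples has $|F(\mathcal A(S),x_i)-y_i|\ge1$.*

All proofs are given in the appendices.

**Remark 1.** The training set depends on the algorithm, including its random seed. Proposition 1 does not exclude a smaller student that succeeds on each fixed training set for most seeds.

## 4 Entropy analysis of MLP training

It is easy to choose a *mixture* of good teachers continuously from a finite net. Such a mixture has exponentially many coefficients. The following theorem compresses them while preserving all predictions. Let $\Delta_n$ be the probability simplex in $\mathbb R^n$.

**Theorem 2 (Continuous compression).** *Let $G\in[-1,1]^{m\times n}$ and $0<\varepsilon\le1$. Put $a=\log(2n)$ and $b=\log(2m)$. For some*
$$N\le C\,\frac{ab}{\varepsilon^2}\,\log^2\frac{4a}{\varepsilon},$$
*there are continuous maps $\mathsf E:\Delta_n\to\mathbb R^N$ and $\mathsf D:\mathbb R^N\to\Delta_n$ such that*
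$$\|G\,\mathsf D(\mathsf E(\nu))-G\nu\|_\infty\le\varepsilon\qquad\text{for all }\nu\in\Delta_n.$$
*Moreover, $|\mathsf E(\nu)|\le1$ and $\|\mathsf D(W)-\mathsf D(W')\|_1\le8|W-W'|$.*

The encoder first smooths $\nu$. Let $\pi$ be the uniform distribution and $\mathrm{KL}$ the relative entropy. For $\alpha,\beta>0$, define
$$\Psi(v)=\frac1\beta\log\Big(\frac1m\sum_{i=1}^m\cosh(\beta v_i)\Big),$$
$$Q(\mu,\nu)=\frac1\alpha\mathrm{KL}(\mu\|\pi)+\Psi(G\mu-G\nu),\qquad \kappa(\nu)=\operatorname*{argmin}_{\mu\in\Delta_n}Q(\mu,\nu).$$
This is a regularised maximum entropy estimate, of the kind studied in [16]. It changes predictions little and is stable under sampling.

**Proposition 2.** *The map $\kappa$ is well defined and continuous, and has the following properties.*

1. *For every $\nu$,*
$$\|G\kappa(\nu)-G\nu\|_\infty\le\frac b\beta+\frac{\mathrm{KL}(\nu\|\pi)-\mathrm{KL}(\kappa(\nu)\|\pi)}{\alpha}.$$
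2. *If $\hat\nu$ is the empirical distribution of $s$ independent draws from $\nu$, then*
$$\mathbb E\,\mathrm{KL}\big(\kappa(\nu)\,\|\,\kappa(\hat\nu)\big)\le\frac{\alpha\beta}{2s}.$$

The key step is to iterate $\kappa$. By property 2, $s$ draws from $\nu$ predict $\kappa(\nu)$ so well that $2s$ draws from $\kappa(\nu)$ carry at most $\alpha\beta$ nats of new information. Those draws predict $\kappa^2(\nu)$ twice as accurately, and so on. Precision thus grows geometrically while information grows only linearly. Consequently the image of an iterate of $\kappa$ is small. Square roots below are taken entrywise.

**Proposition 3.** *Suppose that $\alpha\beta\ge a$, and let $R\ge1$ be an integer with $2^R\ge8a/\delta^2$. The set $\{\sqrt{\kappa^R(\nu)}:\nu\in\Delta_n\}$ has a Euclidean $\delta$-net of cardinality $M$, where*
$$\log M\le2(R+1)\alpha\beta+2.$$

This set lies in a Hilbert space, so the method of [13] applies and yields Theorem 2. To obtain a learning algorithm, we let columns index teachers and rows index threshold tests on their outputs. Then $\log n$ is about $p$ and $\log m$ is about $d$.

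**Proposition 4.** *Under Assumption 1, let $0<\varepsilon<1$ and $\ell=\log(B\Lambda/\varepsilon)$. There are a continuous algorithm and a student with at most*
$$N_0=C\,dp\,\ell^2\log^2(2p\ell)$$
*weights such that every training set, realisable or not, satisfies*
$$\max_i|F(\mathcal A(S),x_i)-y_i|\ \le\ \min_w\max_i|f_w(x_i)-y_i|+\varepsilon.\tag{1}$$

With $\Lambda=(2pB)^L$, this completes Theorem 1. The counting principle of [1] therefore has the following counterpart for teachers of bounded depth.

**Principle 1 (Choice of the number of trainable weights).** To learn continuously everything a teacher architecture can represent, multiply its number of weights by its input dimension, up to logarithmic factors. Further samples require no further weights.

## 5 Case studies

### 5.1 The XOR problem

Call a training set *XOR-labelled* if $y_i=\pm1$ and there are $u,v\in\mathbb R^d$ with $y_i(u^\top x_i)(v^\top x_i)>0$ for all $i$. This rule has $2d$ parameters. Here even the leading constant can be determined.

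**Proposition 5.** *For $d\ge3$, let $N_{\rm xor}$ be the least number of weights with which a continuous algorithm achieves $y_iF(\mathcal A(S),x_i)>0$ for all $i$ on every XOR-labelled set. Then*
$$\binom{d-1}{2}\le N_{\rm xor}\le\binom{d+1}{2}.$$

The upper bound is attained by the linear model on all quadratic monomials. For this task, no continuously trained architecture is asymptotically smaller than that kernel model.

### 5.2 Students built from the teacher architecture

The student in Proposition 4 has few trainable weights, but a large fixed decoder. The decoder can be removed at polynomial cost.

**Proposition 6.** *Guarantee (1) is also achieved by a continuous algorithm for the student*
$$F\big((w^1,\dots,w^K),x\big)=\operatorname{median}\big(f_{w^1}(x),\dots,f_{w^K}(x)\big),$$
*with $K\le CN_0\log(2N_0)$.*

Up to logarithmic factors, this student has $dp^2$ weights in total, again independently of $T$.

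### 5.3 The BP algorithm

Let $\mathcal J_S(f)=\frac1{2T}\sum_i(f(x_i)-y_i)^2$. Abbe and Sandon [17] showed that a suitably designed network lets gradient methods emulate other algorithms. A continuous version of their idea shows that BP itself attains our bound.

**Proposition 7.** *In the setting of Proposition 4, suppose that $|f_w|\le1$. There is a student, smooth in its*
$$N\le C\varepsilon^{-2}dp\,\ell^2\log^2(2p\ell/\varepsilon)$$
*weights, with the following property. Full-batch gradient descent on $\mathcal J_S$, started at zero with unit step size and run for a fixed number of steps, ends with loss at most $\min_w\mathcal J_S(f_w)+\varepsilon$ on every training set with labels in $[-1,1]$.*

The condition $|f_w|\le1$ can be arranged by clipping, which cannot increase the loss. Conversely, for the teachers of Theorem 1, Proposition 1 forces a loss of at least $1/8$ on some realisable set whenever $N\le dp/(432L)$.

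## 6 Conclusion

For MLP teachers of bounded depth, continuous training costs a factor of the input dimension, up to logarithms. The lower bound is topological, while the upper bound follows from repeated entropy smoothing.

The results count weights and do not address running time. The algorithms constructed here are inefficient, as the hardness results discussed in [6] lead one to expect. It remains open whether a conventional MLP, with all its weights counted, can close the gap between $dp$ and the $dp^2$ of Proposition 6.

## Appendix A: Proof of Proposition 1

**Step 1: a coincidence.** Let $\mathbb S^h$ be the unit sphere in $\mathbb R^{h+1}$. We claim that every continuous $\Phi:(\mathbb S^h)^k\to\mathbb R^N$ has points $u,u'$ with $\Phi(u)=\Phi(u')$ and $u'_j=-u_j$ for at least $k-N/h$ indices.

Put $s=\lfloor N/h\rfloor$. We may assume $s<k$. The polynomials $P:\mathbb R\to\mathbb R^h$ of degree at most $s$ form a space of dimension $h(s+1)>N$. For $P\ne0$, let $\theta(P)$ be the $(s+1)$-th smallest of $|P(1)|,\dots,|P(k)|$. This function is positive, continuous and even. Define
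$$z_j=\frac{P(j)}{\max\{\theta(P),|P(j)|\}},\qquad u_j(P)=\Big(z_j,\sqrt{1-|z_j|^2}\Big).$$
At least $k-s$ indices have $|z_j|=1$, and for these $u_j(-P)=-u_j(P)$.

By the Borsuk–Ulam theorem, a continuous map from a sphere of dimension at least $N$ to $\mathbb R^N$ identifies two antipodes. Applying it to $P\mapsto\Phi(u(P))$ proves the claim.

**Step 2: the training sets.** Choose $l\in\{1,\dots,L-1\}$ maximising $n_{l-1}n_l$, so that $p\le2Ln_{l-1}n_l$. Set
$$q=\lfloor n_l/4\rfloor,\quad r=\lfloor n_{l-1}/4\rfloor,\quad h=\lfloor d/2\rfloor,\quad k=qr.$$
Then $hk\ge dn_{l-1}n_l/108\ge dp/(216L)$.

Let $c_i$ be the $i$-th basis vector of $\mathbb R^r$ if $l=1$, and the scalar $i/r$ otherwise. Given $u=(u_{j,i})\in(\mathbb S^h)^k$, with $1\le j\le q$ and $1\le i\le r$, let $S(u)$ consist of the $2k\le p$ samples
$$x=\big(j/q,\ (j/q)^2,\ c_i,\ y\,u_{j,i}\big),\qquad y=\pm1.$$
Since $d\ge12$, these inputs lie in $\mathcal X$ after padding with zeros.

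**Step 3: every $S(u)$ is realisable.** Put $\tau=1/(2k\sqrt d)$ and take $v$ uniform in $[-1,1]^{h+1}$. Each $u_{j,i}$ has a coordinate of modulus at least $d^{-1/2}$, so $|v^\top u_{j,i}|<\tau$ has probability at most $\tau\sqrt d$. Hence some $v$ has $|v^\top u_{j,i}|\ge\tau$ for all $j,i$. Fix it, and put
$$s_{j,i}=\tau\operatorname{sign}(v^\top u_{j,i}),\qquad t=y\,v^\top u_{j,i}.$$
The quantity $t$ is linear in $x$, and $\tau\le|t|\le\sqrt d$ on the samples.

We arrange that $t$, $j$, $j^2$ and every function of $i$ are affine functions of the output of layer $l-1$ on the samples. For $l=1$ this already holds. Otherwise, four units in each earlier layer carry the non-negative quantities $t+\sqrt d$, $j/q$, $(j/q)^2$ and $i/r$. In layer $l-1$, the last of these is replaced by the $r$ units $(i-i')_+$, $0\le i'<r$. Any function of $i$ is a combination of these $r$ units, with coefficients at most four times its maximum modulus.

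In layer $l$, use the $4q$ units
$$\big(\sigma_1s_{j',i}+\sigma_2t-2\sqrt d\,(j-j')^2\big)_+,\qquad 1\le j'\le q,\quad\sigma_1,\sigma_2=\pm1.$$
Those with $j'\ne j$ vanish. Summing with coefficients $\sigma_1\sigma_2/(2\tau)$ gives
$$\frac{|s_{j,i}+t|-|s_{j,i}-t|}{2\tau}=\operatorname{sign}(s_{j,i}t)=y.$$
Any later hidden layers carry $y+1$ in one unit. Unused weights are zero, and all weights have modulus at most $p^3$.

**Step 4: counting errors.** Apply Step 1 to $\Phi(u)=\mathcal A(S(u))$. At least $2(k-N/h)$ inputs occur in $S(u)$ and $S(u')$ with opposite labels, and receive the same prediction. Each has residual at least one in one of the two sets. So one set has at least $k-N/h$ such residuals among its $2k$ samples. Finally, $N/(2hk)\le108LN/(dp)$. ∎

## Appendix B: Proof of Proposition 2

The function $Q$ is continuous, jointly convex, and strictly convex in $\mu$. Its minimiser over the compact simplex is therefore unique and continuous in $\nu$. The minimiser has positive entries, because $z\log z$ has slope $-\infty$ at zero.

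We have $\Psi(0)=0$ and $\Psi(v)\ge\|v\|_\infty-b/\beta$. Property 1 now follows from $Q(\kappa(\nu),\nu)\le Q(\nu,\nu)$.

For property 2, write $\mu=\kappa(\nu)$ and $\hat\mu=\kappa(\hat\nu)$. The derivative of $Q(\cdot,\hat\nu)$ along the simplex vanishes at $\hat\mu$. The Bregman divergence of $\mathrm{KL}(\cdot\|\pi)$ is $\mathrm{KL}$, and $\Psi$ is convex. Hence
$$\frac1\alpha\mathrm{KL}(\mu\|\hat\mu)\le Q(\mu,\hat\nu)-Q(\hat\mu,\hat\nu).\tag{2}$$

Each entry of $G\nu-G\hat\nu$ is an average of $s$ independent centred variables with range of length at most two. By Hoeffding's lemma,
$$\mathbb E\,e^{\pm\beta(G\nu-G\hat\nu)_i}\le e^{\beta^2/(2s)}.$$
Concavity of the logarithm in $\Psi$ then gives
$$\mathbb E\,Q(\mu,\hat\nu)\le Q(\mu,\nu)+\frac{\beta}{2s}.$$
On the other hand, joint convexity and $\mathbb E\hat\nu=\nu$ give
$$\mathbb E\,Q(\hat\mu,\hat\nu)\ge Q(\mathbb E\hat\mu,\nu)\ge Q(\mu,\nu).$$
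Taking expectations in (2) finishes the proof. ∎

## Appendix C: Proof of Proposition 3

Choose a maximal family $\nu^1,\dots,\nu^M$ whose images $\sqrt{\kappa^R(\nu^j)}$ are pairwise more than $\delta$ apart. These images form a $\delta$-net. Let $J$ be uniform on $\{1,\dots,M\}$, and put
$$\mu_t=\kappa^t(\nu^J),\qquad s_t=2^t\lceil\alpha\beta/a\rceil.$$

Given $J$, draw independent lists $Z_0,\dots,Z_{R-1}$, where $Z_t$ consists of $s_t$ independent draws from $\mu_t$. Set $\hat\mu_0=\pi$. Let $\hat\mu_{t+1}$ be the image under $\kappa$ of the empirical distribution of $Z_t$. Then $\mathrm{KL}(\mu_0\|\hat\mu_0)\le a$, and Proposition 2 gives
$$\mathbb E\,\mathrm{KL}(\mu_t\|\hat\mu_t)\le\frac{\alpha\beta}{2s_{t-1}}=\frac{\alpha\beta}{s_t},\qquad1\le t\le R.\tag{3}$$

The conditional mutual information $I(J;Z_t\mid Z_{<t})$ is the expected relative entropy of $\mu_t^{\otimes s_t}$ from the conditional law of $Z_t$ given $Z_{<t}$. Replacing that law by any other law determined by $Z_{<t}$ can only increase the expectation. Using $\hat\mu_t^{\otimes s_t}$, we obtain
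$$I(J;Z_t\mid Z_{<t})\le s_t\,\mathbb E\,\mathrm{KL}(\mu_t\|\hat\mu_t).$$
This is at most $s_0a\le2\alpha\beta$ for $t=0$, and at most $\alpha\beta$ afterwards. By the chain rule,
$$I(J;Z_0,\dots,Z_{R-1})\le(R+1)\alpha\beta.$$

The inequality $|\sqrt\mu-\sqrt{\mu'}|^2\le\mathrm{KL}(\mu\|\mu')$ and (3) give
$$\mathbb E\,\big|\sqrt{\mu_R}-\sqrt{\hat\mu_R}\big|^2\le a2^{-R}\le\delta^2/8.$$
With probability at least $1/2$, this distance is at most $\delta/2$. In that case the net point nearest to $\sqrt{\hat\mu_R}$ identifies $J$. Fano's inequality therefore yields
$$\tfrac12\log M\le(R+1)\alpha\beta+\log2.\qquad∎$$

## Appendix D: Proof of Theorem 2

Choose
$$\delta=\frac\varepsilon{24},\qquad R=\Big\lceil\log_2\frac{8a}{\delta^2}\Big\rceil,\qquad\alpha=\frac{4a}\varepsilon,\qquad\beta=\frac{4Rb}\varepsilon.$$
Sum property 1 of Proposition 2 over $R$ iterations. The entropy terms telescope, so
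$$\|G\kappa^R(\nu)-G\nu\|_\infty\le Rb/\beta+a/\alpha=\varepsilon/2.\tag{4}$$
Proposition 3 supplies a $\delta$-net $u_1,\dots,u_M$ with $\log M\le CR^2ab/\varepsilon^2$.

We now argue as in [13]. The Johnson–Lindenstrauss lemma [18] gives points $W_j\in\mathbb R^N$, with $N\le C\log(2M)$, such that
$$\tfrac12|u_i-u_j|\le|W_i-W_j|\le|u_i-u_j|.$$
Kirszbraun's theorem [19] extends Lipschitz maps between subsets of Euclidean spaces without increasing their constants. It gives a 1-Lipschitz $e:\mathbb R^n\to\mathbb R^N$ with $e(u_j)=W_j$, and a 2-Lipschitz $g:\mathbb R^N\to\mathbb R^n$ with $g(W_j)=u_j$. Translate $\mathbb R^N$ so that $e(0)=0$. Every $u$ within $\delta$ of the net satisfies $|g(e(u))-u|\le3\delta$.

For $v\in\mathbb R^n$, let $\bar v$ be its projection onto the unit ball, and define $\Pi(v)\in\Delta_n$ by
$$\Pi(v)_j=\bar v_j^2+(1-|\bar v|^2)/n.$$
Then $\Pi(\sqrt\mu)=\mu$, and Cauchy–Schwarz gives $\|\Pi(v)-\Pi(v')\|_1\le4|v-v'|$. Set
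$$\mathsf E(\nu)=e\Big(\sqrt{\kappa^R(\nu)}\Big),\qquad\mathsf D=\Pi\circ g.$$
These maps satisfy the stated norm and Lipschitz bounds, and
$$\|\mathsf D(\mathsf E(\nu))-\kappa^R(\nu)\|_1\le12\delta=\varepsilon/2.$$
Combining this with (4) proves the theorem. ∎

## Appendix E: Proof of Proposition 4

Put $\eta=\varepsilon/3$. Choose weights $w_1,\dots,w_n$, with $\log(2n)\le Cp\ell$, such that every teacher is uniformly within $\eta$ of some $f_{w_j}$. Define
$$r_j(S)=\max_i|f_{w_j}(x_i)-y_i|,\qquad\nu_j(S)\propto\Big(\min_{j'}r_{j'}(S)+\eta-r_j(S)\Big)_+.$$
The normalising sum is at least $\eta$, so $\nu(S)$ is continuous. On its support, $r_j\le r^*+2\eta$, where $r^*$ is the minimum in (1).

Let $\chi$ denote clipping to $[0,1]$, and define
$$g_w(x,\tau)=\chi\big((f_w(x)-\tau)/\eta\big),\qquad(x,\tau)\in\mathcal X\times[-\Lambda,\Lambda].$$
Choose a grid of $m$ points in this domain, with $\log(2m)\le Cd\ell$, such that rounding to the grid changes every $g_w$ by at most $1/12$. Apply Theorem 2, with accuracy $1/6$, to the matrix of values of the $g_{w_j}$ on the grid. This gives $N\le N_0$.

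Set $\mathcal A(S)=\mathsf E(\nu(S))$. On the whole domain,
$$\Big|\sum_j\mathsf D(\mathcal A(S))_j\,g_{w_j}-\sum_j\nu_j(S)\,g_{w_j}\Big|\le\frac16+\frac2{12}=\frac13.\tag{5}$$
Define the student by
$$F(W,x)=-\Lambda+\int_{-\Lambda}^{\Lambda}\chi\Big(3\sum_j\mathsf D(W)_j\,g_{w_j}(x,\tau)-1\Big)\,d\tau.$$

Fix a sample $x_i$. Let $u\le v$ be the extreme values of $f_{w_j}(x_i)$ over the support of $\nu(S)$. Both are within $r^*+2\eta$ of $y_i$. The second sum in (5) equals one for $\tau\le u-\eta$ and zero for $\tau\ge v$. By (5), the integrand does the same. Thus $F(\mathcal A(S),x_i)\in[u-\eta,v]$, which proves (1). ∎

## Appendix F: Proof of Proposition 5

For the upper bound, let $W(S)$ be the matrix of least Frobenius norm in the convex hull of the $y_ix_ix_i^\top$. It is unique, hence continuous in $S$. For an XOR-labelled set, the functional $W\mapsto u^\top Wv$ is positive on this hull, so $W(S)\ne0$. Minimality gives
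$$y_ix_i^\top W(S)x_i\ge\|W(S)\|_F^2>0.$$

For the lower bound, put $n=d-2$ and write $\mathbb R^d=\mathbb R^n\oplus\mathbb Re_+\oplus\mathbb Re_-$. Let $H$ range over the symmetric $n\times n$ matrices of Frobenius norm one. Its positive and negative parts $H_\pm$ are continuous in $H$ and have orthogonal ranges. With $\tau=(2n)^{-1/2}$, let $S(H)$ consist of the normalisations of the non-zero vectors
$$H_\pm e_i+\big(\tau-|H_\pm e_i|\big)_+\,e_\pm,\qquad1\le i\le n,$$
labelled $\pm1$.

The two classes span orthogonal subspaces. In each, choose a vector $v_\pm$ orthogonal to none of the samples of that class. Then $(v_+^\top x)^2-(v_-^\top x)^2$ has the correct sign on every sample. It is a product of two linear forms, so $S(H)$ is XOR-labelled.

Since $\sum_{i,\pm}|H_\pm e_i|^2=1$, some $|H_\pm e_i|$ is at least $\tau$. As $(-H)_\pm=H_\mp$, the corresponding input occurs in $S(H)$ and $S(-H)$ with opposite labels. A successful algorithm therefore has $\mathcal A(S(H))\ne\mathcal A(S(-H))$ for all $H$. The Borsuk–Ulam theorem forces $N\ge n(n+1)/2=\binom{d-1}2$. ∎

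## Appendix G: Proof of Proposition 6

Keep the notation of Appendix E. We use shifted grids, as in the Kolmogorov–Ostrand construction [20].

Put $h=1/(192\sqrt N)$. For $1\le k\le K$, partition $\mathbb R^N$ into half-open cubes of side $h$, shifted by $kh/K$ in every coordinate. Independently assign to each cube a weight $w_j$, drawn with probability $\mathsf D(c)_j$, where $c$ is the centre of the cube.

For $|W|\le1$, consider the $K$ cubes containing $W$. There are at most $(3K/h)^N$ such tuples. At any one of the $m$ grid points, Hoeffding's inequality shows that the average of the assigned $g_{w_j}$ is within $1/24$ of its mean, except with probability $2e^{-K/288}$. For
$$K=\big\lceil C\big(N\log(2N)+\log(2m)\big)\big\rceil,$$
a union bound gives one assignment that works for all tuples and grid points. Since $\mathsf D$ is 8-Lipschitz, each mean is within $1/24$ of $\sum_j\mathsf D(W)_jg_{w_j}$.

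Shrink each cube to a closed cube by moving every face inwards by $h/(3K)$. By Tietze's extension theorem, there are continuous maps $\omega_k:\mathbb R^N\to[-B,B]^p$ taking the assigned values on the shrunken cubes of partition $k$. Each coordinate of $W$ falls in a gap for at most one $k$. So at most $N\le K/24$ of the $\omega_k(W)$ differ from their assigned values.

Output $w^k=\omega_k(\mathsf E(\nu(S)))$. On the grid, $\frac1K\sum_kg_{w^k}$ is within $3/24+1/6$ of $\sum_j\nu_j(S)g_{w_j}$. On the whole domain, it is within $11/24<1/2$.

Taking $\tau=u-\eta$ shows that more than half of the $f_{w^k}(x_i)$ exceed $u-\eta$; this is automatic if $u-\eta<-\Lambda$. Taking $\tau=v$ shows that fewer than half reach $v+\eta$. The median thus lies in $[u-\eta,v+\eta]$, which proves (1). ∎

## Appendix H: Proof of Proposition 7

**Step 1: a continuous target.** Put $\eta=\varepsilon/13$, and write $\langle\cdot\rangle$ for the average over $S$. Choose a uniform $\eta$-net $f_{w_1},\dots,f_{w_n}$ of the teachers. Choose an input grid such that rounding changes every teacher by at most $\eta$. Apply Theorem 2, with accuracy $\eta$, to the values of the $f_{w_j}$ on this grid. The resulting dimension obeys the stated bound. Set
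$$F_0(W,x)=\sum_j\mathsf D(W)_jf_{w_j}(x).$$

The statistics $\xi_j=\langle\frac12f_{w_j}^2-yf_{w_j}\rangle\in[-2,2]$ equal $\mathcal J_S(f_{w_j})$ up to a common constant. Let
$$\nu_j\propto\Big(\min_{j'}\xi_{j'}+\eta-\xi_j\Big)_+,\qquad\Gamma(\xi)=\mathsf E(\nu).$$
The loss is convex, and 2-Lipschitz in the maximum norm on functions bounded by one. Hence $\sum_j\nu_jf_{w_j}$ has excess loss at most $3\eta$. The function $F_0(\Gamma(\xi),\cdot)$ is uniformly within $3\eta$ of this mixture, so its excess loss is at most $9\eta$.

Mollify $F_0$ in $W$ with radius $\eta/8$. As $F_0$ is 8-Lipschitz in $W$, every $W$ within $\eta/8$ of $\Gamma(\xi)$ then has excess loss at most $13\eta=\varepsilon$.

By the universal approximation theorem [21], the continuous map $\Gamma$ is uniformly within $\eta/16$ of a finite sum $\sum_rv_r\tanh\theta_r(\xi)$ with affine $\theta_r$. Each $\theta_r(\xi)$ has the form $\langle\phi_r(x)+y\psi_r(x)\rangle$, with $\phi_r,\psi_r$ continuous. Putting $\psi_r^\pm=\psi_r/2\mp\phi_r/20$ gives
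$$\theta_r(\xi)=\langle(y-10)\psi_r^+\rangle+\langle(y+10)\psi_r^-\rangle.$$

**Step 2: computing the sum by BP.** Add two registers $z^\pm$ and a clock $c$ to the weights. We prescribe the student on the disjoint zones $|c-t|\le1/3$, $t=0,1,\dots$, and join the pieces by smooth cut-offs in $c$. There are two types of zone.

In a *query* zone, for a sign $s$, let
$$F=s\big(10-(c-t)/10\big)+z^s\psi_r^s(x).$$
From $c=t$ and $z^s=0$, one gradient step sets $z^s=\langle(y-10s)\psi_r^s\rangle$ and $c=t+1-s\langle y\rangle/10$. The other weights do not change.

In a *control* zone, let
$$F=M+U/M,\qquad U=\tfrac12(c-t-1)^2+U_0(W,z^+,z^-).$$
Then $\nabla\mathcal J_S=(1+U/M^2-\langle y\rangle/M)\nabla U$. As $M\to\infty$, this tends to $\nabla U$, uniformly over training sets and bounded sets of weights. The limiting step sets $c=t+1$ and takes a gradient step on $U_0$.

For each $r$, use five consecutive zones:

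1. a query with $s=+$;
2. a control with $U_0=0$;
3. a query with $s=-$;
4. a control with $U_0=-\tanh(z^++z^-)\,v_r^\top W$;
5. a control with $U_0=\frac12\big((z^+)^2+(z^-)^2\big)$.

In the limit, this cycle adds $v_r\tanh\theta_r(\xi)$ to $W$ and resets both registers to zero. In the zone after the last cycle, set $F=F_0$ and stop.

The limiting clock always stays within $1/10$ of the appropriate integer. There are finitely many steps, each Lipschitz on bounded subsets of its zone, uniformly in $S$. Thus one sufficiently large $M$ works for all training sets: the iterates visit the intended zones, and the final $W$ is within $\eta/8$ of $\Gamma(\xi)$. ∎

## References

[1] H. Shen, "Towards a mathematical understanding of the difficulty in learning with feedforward neural networks," arXiv:1611.05827.

[2] Q. Nguyen and M. Hein, "The loss surface of deep and wide neural networks," *ICML*, 2017.

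[3] D. Li, T. Ding, and R. Sun, "On the benefit of width for neural networks: Disappearance of basins," arXiv:1812.11039.

[4] L. Madden, "Interpolation with deep neural networks with non-polynomial activations: necessary and sufficient numbers of neurons," arXiv:2405.13738.

[5] S. Bombari, M. H. Amani, and M. Mondelli, "Memorization and optimization in deep neural networks with minimum over-parameterization," *NeurIPS*, 2022.

[6] R. Livni, S. Shalev-Shwartz, and O. Shamir, "On the computational efficiency of training neural networks," *NIPS*, 2014.

[7] I. Safran and O. Shamir, "Spurious local minima are common in two-layer ReLU neural networks," *ICML*, 2018.

[8] R. DeVore, R. Howard, and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Math.*, vol. 63, 1989.

[9] P. Blagojević, W. Lück, and G. Ziegler, "On highly regular embeddings," arXiv:1305.7483.

[10] B. Chornomaz, S. Moran, and T. Waknine, "On reductions and representations of learning problems in Euclidean spaces," *STOC*, 2025.

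[11] P. Kamath, O. Montasser, and N. Srebro, "Approximate is good enough: Probabilistic variants of dimensional and margin complexity," *COLT*, 2020.

[12] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[13] A. Cohen, R. DeVore, G. Petrova, and P. Wojtaszczyk, "Optimal stable nonlinear approximation," *Found. Comput. Math.*, vol. 22, 2022.

[14] T. Figiel, J. Lindenstrauss, and V. Milman, "The dimension of almost spherical sections of convex bodies," *Acta Math.*, vol. 139, 1977.

[15] F. Frick, K. Hosseini, et al., preprint on a topological Figiel–Lindenstrauss–Milman theorem and triangulations of real projective space, 2026 (cited from memory).

[16] M. Dudík, S. Phillips, and R. Schapire, "Maximum entropy density estimation with generalized regularization and an application to species distribution modeling," *JMLR*, vol. 8, 2007.

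[17] E. Abbe and C. Sandon, "On the universality of deep learning," *NeurIPS*, 2020.

[18] W. Johnson and J. Lindenstrauss, "Extensions of Lipschitz mappings into a Hilbert space," *Contemp. Math.*, vol. 26, 1984.

[19] M. Kirszbraun, "Über die zusammenziehende und Lipschitzsche Transformationen," *Fund. Math.*, vol. 22, 1934.

[20] P. Ostrand, "Dimension of metric spaces and Hilbert's problem 13," *Bull. Amer. Math. Soc.*, vol. 71, 1965.

[21] K. Hornik, "Approximation capabilities of multilayer feedforward networks," *Neural Networks*, vol. 4, 1991.
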